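# When Does a Strongly Convex Loss Increase the Learning Rates of Online Learning? A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sheng, Duan and Ye stated an error bound for kernel regularized online learning whose decay is governed by the modulus of strong convexity of the loss. We show that this theorem is false, for every modulus and step exponent in its range, so it cannot be proved as stated. We prove a corrected bound governed by the modulus of the regularized risk. It recovers the claimed rates when that modulus is large enough. The proof treats all step exponents at once and replaces the usual unrolled sum by a maximum.**

***Index Terms*—Online learning, Strongly convex loss, Learning rates, Counterexample**

## I. INTRODUCTION

An online algorithm updates its hypothesis after each example. The updates are cheap but convergence can be slow, and one may hope that a curved loss speeds it up.

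Let $X\subset\mathbb R^n$ be compact, and let $(x_t,y_t)$, $t\ge1$, be independent samples from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Let $K$ be a nonzero Mercer kernel with reproducing kernel Hilbert space $H_K$. Put $K_x=K(x,\cdot)$ and $k=\sup_x\sqrt{K(x,x)}$, so that $f(x)=\langle f,K_x\rangle_K$ and $|f(x)|\le k\|f\|_K$.

Let the loss $V:\mathbb R\to[0,\infty)$ be strongly convex with modulus $c>0$ (see the Appendix), and fix subgradients $G(u)\in\partial V(u)$. For $\lambda>0$ set

$$\mathcal E(f)=\int V(yf(x))\,d\rho,\qquad J(f)=\mathcal E(f)+\frac\lambda2\|f\|_K^2 .$$

Let $f_\lambda$ minimize $J$ on $H_K$. The regularization error is $D(\lambda)=J(f_\lambda)-\inf\mathcal E$, with the infimum taken over measurable functions. In particular,

$$\|f_\lambda\|_K^2\le 2D(\lambda)/\lambda. \tag{1}$$

**Definition 1.** For $0<\theta\le1$ and $\eta_t=t^{-\theta}$, the online algorithm starts at $f_1=0$ and sets

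$$f_{t+1}=f_t-\eta_tH_t,\qquad H_t=G(y_tf_t(x_t))\,y_tK_{x_t}+\lambda f_t. \tag{2}$$

Throughout, we write

$$a_t=E\|f_t-f_\lambda\|_K^2,\qquad \tau(s)=\int_1^s u^{-\theta}du,\qquad R=\frac{k^2|G(0)|}{\lambda},\qquad L=\sup_{|u|\le R}|G(u)|.$$

Algorithms of this type were analysed by Smale and Yao [1] for least squares and by Ying and Zhou [2] for convex classification losses. Their rates deteriorate as $\lambda\to0$. Sheng, Duan and Ye [3, Theorem 1] assert that, for $0<c<3$, the exponents can be made independent of $\lambda$:

$$a_{T+1}\le \frac{D(\lambda)}{\lambda}e^{-\frac c3(\tau(T+1)-\tau(2))}+
\begin{cases}\dfrac{64\overline C_\lambda}{T^\theta}+Q_T,&\theta<1,\\[2mm]
\dfrac{24\overline C_\lambda}{(3-c)(T+1)^{c/3}},&\theta=1.\end{cases} \tag{3}$$

Here $\overline C_\lambda=kL^2+2kG(0)L+k^2$ and

$$Q_T=\frac{9T^{1-\theta}}{(1-\theta)2^{1-\theta}}\exp\left\{-\frac{(1-2^{\theta-1})c(T+1)^{1-\theta}}{3(1-\theta)}\right\}.$$

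For $\theta<1$, the first exponent is printed in [3] with $3/3$ in place of $c/3$. Our counterexample applies to both readings.

The argument for (3) breaks at inequality (11) of [3], in the proof of its Lemma 3. Strong convexity of $V$ gives curvature in the norm of $L^2(\rho_X)$, but that inequality uses the norm of $H_K$. To compare the two norms, define

$$Sf=\int f(x)K_x\,d\rho_X,\qquad \sigma=\inf_{\|f\|_K=1}\langle Sf,f\rangle_K=\inf_{\|f\|_K=1}\int f^2\,d\rho_X. \tag{4}$$

Then $J$ is strongly convex with modulus $\lambda+c\sigma$, and $\sigma=0$ whenever $H_K$ is infinite dimensional (see the Appendix). Our first result shows that the gap cannot be filled.

**Theorem 1.** Let $0<c<3$ and $V(u)=\frac c2(1-u)^2$.

(i) For every $0<\theta\le1$ and $T\ge2$, there are $X,K,\rho,\lambda$ for which (3) fails. For large $T$ this remains so if the right side is multiplied by any constant depending only on $c$ and $\theta$.

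(ii) Let $\theta=1$, and let $K$ and $\rho_X$ be arbitrary. If $s>0$ is an eigenvalue of $S$ and $\alpha=\lambda+cs<1$, then there is a conditional distribution of the labels such that

$$a_{T+1}\ge\left(\frac{cs(1-\alpha)}{k\alpha}\right)^2T^{-2\alpha}\qquad\text{for all }T\ge1. \tag{5}$$

For example, take a one-point space with $K=1/16$, $y=1$, $\lambda=1/8$ and $V(u)=(1-u)^2$. Then (5) gives $a_{T+1}\ge\frac94T^{-1/2}$, whereas (3) asserts $a_{T+1}=O(T^{-2/3})$.

The corrected bound uses

$$C=C_T=\max_{t\le T}E\|H_t\|_K^2,$$

which is finite because $G$ is bounded on bounded sets.

**Theorem 2.** Let $\mu>0$ be any modulus of strong convexity of $J$, for instance $\mu=\lambda+c\sigma$. Let $\nu\ge0$ and $0<\delta\le1$ satisfy $\nu+\delta\le2\mu$. Then for all $0<\theta\le1$ and $T\ge1$,

$$a_{T+1}\le\max\left\{\frac{2D(\lambda)}{\lambda}e^{-\nu\tau(T+1)},\ \frac{2C}{\delta}e^{-\nu\tau(T+1)},\ \frac{2C}{\delta(T+1)^\theta}\right\}. \tag{6}$$

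Moreover, $C$ is bounded independently of $T$ in each of the following cases.

(a) There is $M\ge0$ such that $|G(u)-G(0)|\le M|u|$ on $[-R,R]$ and $2\lambda+Mk^2\le2$. In this case $C\le k^2(L+|G(0)|)^2$.

(b) There is $A$ such that $|G(u)|\le A(1+|u|)$ on $\mathbb R$.

Condition (a) is slightly weaker than the step condition $\lambda+Mk^2\le1$, which [3] quotes from earlier work but omits from its own theorem. The Remark in Section II shows that some such condition is needed.

The rates in (3) are recovered when $\mu\ge c/3$. For the quadratic loss, this is exactly the condition under which Lemma 3 of [3] is true.

**Corollary 1.** If $0<c<3$ and $\mu\ge c/3$, then

$$a_{T+1}\le\frac{2D(\lambda)}{\lambda}e^{-\frac c3\tau(T+1)}+
\begin{cases}\dfrac{6C}{cT^\theta}+\dfrac{3CT^{1-\theta}}{1-\theta}e^{-\frac c3\tau(T+1)},&\theta<1,\\[2mm]
\dfrac{12C}{(3-c)(T+1)^{c/3}},&\theta=1.\end{cases} \tag{7}$$

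For $\theta=1$ it suffices that $\mu\ge c/6$.

The constants printed in (3) differ from those that Lemmas 6–8 of [3] produce. Those lemmas give the first term of (7), plus $54C/(cT^\theta)+CQ_T$ for $\theta<1$, or plus $24C/((3-c)(T+1)^{c/3})$ for $\theta=1$. Since $\tau(T+1)\ge(1-2^{\theta-1})(T+1)^{1-\theta}/(1-\theta)$ for $\theta<1$, the bound (7) is at least as strong in every term.

The threshold $c/6$ is sharp. Take the quadratic loss, $\theta=1$, and a marginal of full support, so that $\sigma$ is the infimum of the positive eigenvalues of $S$. By (5), (7) and case (b), the rate $O(T^{-c/3})$ holds for all label distributions **if and only if** $\lambda+c\sigma\ge c/6$.

We now compare the proof with earlier ones. The one-step inequality in Lemma 1 is standard [4], [5], and the boundedness argument for case (a) follows [2]. The mechanism behind Theorem 1, slow convergence on a flat quadratic, is also well known [4], [6].

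The simplification lies in solving the resulting recursion, a problem that goes back to Chung [7]. There are two usual methods.

- One unrolls the recursion into a sum of products, splits the sum, and estimates the pieces separately for $\theta<1$ and $\theta=1$ [2], [8]. The paper [3] imports these estimates from [2].
- The other uses induction against a comparison sequence. In [4], [5] this covers $\theta=1$ with large enough steps. The explicit Chung lemma of Jiang, Li, Milzarek and Qiu [9, Lemma 2.4] needs a large enough offset in the steps when $\theta<1$, and $2\mu>1$ when $\theta=1$. Jentzen and von Wurstemberger [6, Section 3] start after a burn-in period and treat $\theta=1$ separately, using a running maximum of weighted errors.

Lemma 2 also uses a running maximum. It rests on the observation that, at each step, the error either contracts or is already of the order of the step size. It needs no summation estimate, offset or burn-in, and no distinction between values of $\theta$.

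## II. PROOFS

Theorem 2 follows from two lemmas.

**Lemma 1.** For every $t\ge1$,

$$a_{t+1}\le(1-2\mu\eta_t)a_t+\eta_t^2E\|H_t\|_K^2. \tag{8}$$

**Proof.** Put $h(f)=\int G(yf(x))yK_x\,d\rho+\lambda f$. Integrating the subgradient inequality for $V$ shows that $h(f)\in\partial J(f)$. Also $0\in\partial J(f_\lambda)$, so (11) in the Appendix gives

$$\langle h(f),f-f_\lambda\rangle_K\ge\mu\|f-f_\lambda\|_K^2.$$

Given the first $t-1$ samples, $H_t$ has mean $h(f_t)$. Now take expectations in

$$\|f_{t+1}-f_\lambda\|_K^2=\|f_t-f_\lambda\|_K^2-2\eta_t\langle H_t,f_t-f_\lambda\rangle_K+\eta_t^2\|H_t\|_K^2.\qquad\blacksquare$$

**Lemma 2.** Let $\nu,C\ge0$ and $0<\delta\le1$. Suppose that nonnegative numbers $a_t$ satisfy $a_{t+1}\le(1-(\nu+\delta)\eta_t)a_t+C\eta_t^2$ for $t\le T$. Put $b_t=e^{\nu\tau(t)}a_t$ and $\varphi(s)=s^{-\theta}e^{\nu\tau(s)}$. Then

$$b_{T+1}\le\max\left\{a_1,\ \frac{2C}\delta,\ \frac{2C}\delta\varphi(T+1)\right\}.$$

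**Proof.** If $a_t\ge C\eta_t/\delta$, then $a_{t+1}\le(1-\nu\eta_t)a_t\le e^{-\nu\eta_t}a_t$. Since $\tau(t+1)-\tau(t)\le\eta_t$, this gives $b_{t+1}\le b_t$. If $a_t<C\eta_t/\delta$, then, as $\delta\eta_t\le1$,

$$a_{t+1}\le(1-\delta\eta_t)a_t+C\eta_t^2\le C\eta_t/\delta\le2C\eta_{t+1}/\delta.$$

In both cases,

$$b_{t+1}\le\max\left\{b_t,\ \frac{2C}\delta\varphi(t+1)\right\}.$$

The function $s\varphi'(s)/\varphi(s)=\nu s^{1-\theta}-\theta$ is nondecreasing, so $\varphi$ attains its maximum on $[1,T+1]$ at an endpoint. Finally, $\varphi(1)=1$ and $b_1=a_1$. $\blacksquare$

**Proof of Theorem 2.** Lemmas 1 and 2, together with $a_1\le2D(\lambda)/\lambda$ from (1), give (6). It remains to bound $C$.

(a) We show by induction that $\|f_t\|_K\le r:=k|G(0)|/\lambda$. This holds for $t=1$. If it holds for $t$, then $u=y_tf_t(x_t)$ lies in $[-R,R]$. Since $G$ is nondecreasing, $G(u)=G(0)+mu$ for some $0\le m\le M$. Hence

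$$f_{t+1}=\big[(1-\eta_t\lambda)f_t-\eta_tm\langle f_t,K_{x_t}\rangle_KK_{x_t}\big]-\eta_tG(0)y_tK_{x_t}.$$

The bracket is the image of $f_t$ under a self-adjoint operator with spectrum in $[1-\eta_t\lambda-\eta_tMk^2,\ 1-\eta_t\lambda]$. Since $\eta_t(2\lambda+Mk^2)\le2$, this operator has norm at most $1-\eta_t\lambda$. Thus

$$\|f_{t+1}\|_K\le(1-\eta_t\lambda)r+\eta_t\lambda r=r.$$

It follows that $\|H_t\|_K\le kL+k|G(0)|$ for all $t$.

(b) Here $E\|H_t\|_K^2\le B(1+a_t)$ with $B$ independent of $t$. Once $B\eta_t\le\mu$ and $\mu\eta_t\le1$, inequality (8) gives

$$a_{t+1}\le(1-\mu\eta_t)a_t+\mu\eta_t\le\max\{a_t,1\}.$$

So $a_t$ is bounded, and therefore so is $E\|H_t\|_K^2$. $\blacksquare$

**Proof of Corollary 1.** Take $\nu=\delta=c/3$. The rates are immediate from (6), and only the constants need checking. Whenever $\nu\le2\mu$, inequality (8) gives $b_{t+1}\le b_t+C\eta_t^2e^{\nu\tau(t+1)}$, so

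$$b_{T+1}\le\frac{2D(\lambda)}\lambda+C\sum_{t=1}^T\eta_t^2e^{\nu\tau(t+1)}. \tag{9}$$

For $\theta=1$, the sum is at most $2\sum_{t\ge1}t^{\nu-2}\le4/(1-\nu)=12/(3-c)$. This case uses only $\mu\ge c/6$.

For $\theta<1$, put $U=T^{1-\theta}/(1-\theta)$, so that $\tau(T+1)\le\sum_{t\le T}\eta_t\le U$. If $\nu U\le1$, the sum in (9) is at most $eU\le3U$, which gives (7). If $\nu U>1$, then $2C/\delta\le2CU$, and (6) gives (7). $\blacksquare$

**Proof of Theorem 1.** Let $S\psi=s\psi$ with $s>0$ and $\|\psi\|_K=1$, and put $\alpha=\lambda+cs$. Since $|\psi|\le k$, we may choose labels with $P(y=1\mid x)=\frac12(1+\psi(x)/k)$. As $G(u)=c(u-1)$,

$$h(f)=(\lambda I+cS)f-\frac{cs}k\psi,\qquad f_\lambda=\frac{cs}{k\alpha}\psi.$$

Taking expectations in (2) gives $Ef_{t+1}-f_\lambda=(I-\eta_t(\lambda I+cS))(Ef_t-f_\lambda)$. By Jensen's inequality, for every $\theta$,

$$a_{T+1}\ge\|Ef_{T+1}-f_\lambda\|_K^2=\left(\frac{cs}{k\alpha}\right)^2\prod_{t=1}^T(1-\alpha\eta_t)^2. \tag{10}$$

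For (ii), Bernoulli's inequality gives $1-\alpha/t\ge(1-1/t)^\alpha$. Therefore $\prod_{t=2}^T(1-\alpha/t)\ge T^{-\alpha}$, and (5) follows.

For (i), let $X$ be a single point, $K=k^2$ and $\lambda=ck^2$. Then $\psi=k$, $s=k^2$, $y=1$ and $f_\lambda=1/2$. Direct computation gives

$$D(\lambda)=\frac c4,\qquad \frac{D(\lambda)}\lambda=\|f_\lambda\|_K^2=\frac1{4k^2},\qquad R=1,\qquad L=2c,\qquad |\overline C_\lambda|\le8c^2k+k^2.$$

Fix $T\ge2$, multiply (3) by $4k^2$, and let $k\to0$. By (10), the left side is at least $\prod_{t\le T}(1-2ck^2\eta_t)^2$, which tends to $1$. On the right only the first term survives. Thus (3) would imply

$$1\le e^{-\frac c3(\tau(T+1)-\tau(2))},$$

which is false. The right side tends to $0$ as $T\to\infty$, so no factor depending only on $c$ and $\theta$ repairs the inequality. The same holds with $3/3$ in place of $c/3$. $\blacksquare$

For small $k$ this example satisfies condition (a) with $M=c$, and $C\le9c^2k^2$. So restoring the step condition and replacing $\overline C_\lambda$ by $C$ does not repair (3) either.

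**Remark.** Without a condition such as (a) or (b), the algorithm can diverge even when $\mu\ge c/3$. Take a one-point space, $K=1$, $y=1$, $\lambda=1$ and $V(u)=(1-u)^2+(1-u)^4$. Then $c=2$, $\mu=3$ and $f_2=6$. For $|u|\ge6$ we have $|G(u)+u|\ge4(|u|-1)^3\ge2|u|^3$. Hence, if $t\ge2$ and $|f_t|\ge3t$, then

$$|f_{t+1}|\ge2|f_t|^3/t-|f_t|\ge2|f_t|\ge3(t+1).$$

So $a_t\to\infty$ for every $0<\theta\le1$.

## APPENDIX: FACTS FROM CONVEX ANALYSIS

A real function $F$ on a Hilbert space is strongly convex with modulus $\mu$ if, for all $f,g$ and $0\le p\le1$,

$$F((1-p)f+pg)\le(1-p)F(f)+pF(g)-\frac\mu2p(1-p)\|f-g\|^2.$$

We write $\xi\in\partial F(f)$ if $F(g)\ge F(f)+\langle\xi,g-f\rangle$ for all $g$. For such $\xi$, the left side above is at least $F(f)+p\langle\xi,g-f\rangle$. Subtracting $F(f)$, dividing by $p$ and letting $p\to0$ gives

$$F(g)\ge F(f)+\langle\xi,g-f\rangle+\frac\mu2\|f-g\|^2.$$

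Adding the same inequality with $f$ and $g$ exchanged, we obtain

$$\langle\xi-\zeta,f-g\rangle\ge\mu\|f-g\|^2\qquad\text{for }\xi\in\partial F(f),\ \zeta\in\partial F(g). \tag{11}$$

Next, apply the defining inequality for $V$ at $yf(x)$ and $yg(x)$, and integrate. Since $\int(f-g)^2d\rho_X\ge\sigma\|f-g\|_K^2$, the risk $\mathcal E$ has modulus $c\sigma$. Hence $J$ has modulus $\lambda+c\sigma$. Being also continuous, $J$ has a unique minimizer.

Finally, if $\psi_1,\dots,\psi_N$ are orthonormal in $H_K$, Bessel's inequality gives $\sum_j\psi_j(x)^2\le K(x,x)$. Integrating yields $N\sigma\le\sum_j\langle S\psi_j,\psi_j\rangle_K\le k^2$. Thus $S$ has finite trace, and $\sigma=0$ if $H_K$ is infinite dimensional.
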